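# A Two-Observer Identity and a Short Proof of the Optimality Conditions for Directly Coupled Quantum Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the discounted mean square coherent quantum filtering problem with penalized back-action, posed by Vladimirov and Petersen for a plant and an observer which form a closed quantum harmonic oscillator. They characterized the stationary points among admissible observers (those for which discounting makes the composite dynamics stable) by differentiating a Gramian. They then used the Jacobi identity to obtain formulas for the coupling and energy matrices of a nondegenerate stationary observer of the plant's dimension. We derive both results from one matrix identity, which combines the Lyapunov equations of two admissible observers. Its trace is an exact formula for the increment of the cost, from which the stationarity conditions can be read off. When the two observers coincide, it yields the formula for the energy matrix. No Gramian is differentiated, and the Lyapunov equations need no Lie-algebraic reformulation. The argument also shows that the two formulas are sufficient for stationarity of an admissible nondegenerate observer of the plant's dimension.

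## I. INTRODUCTION

In coherent quantum control and filtering, a quantum plant is connected to a second quantum system without any intermediate measurement. The second system has to be physically realizable, and so its state-space matrices cannot be chosen independently of each other [1]. For linear systems with mean square costs, the resulting optimality conditions consist of algebraic Lyapunov equations (ALEs) for two Gramians, together with constraints on their product, the Hankelian [2], [3].

The direct coupling approach of [4] dispenses with external fields and treats the plant and the observer as one closed quantum harmonic oscillator. For this model, Vladimirov and Petersen [5] formulated a coherent quantum filtering (CQF) problem whose cost is a discounted mean square estimation error plus a penalty on the back-action of the observer. Their main results are a characterization of the admissible stationary observers [5, Theorem 1] and, for equal dimensions and under a nondegeneracy condition, formulas for the coupling and energy matrices of such observers [5, Theorem 2].

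These results are proved in [5] by two different mechanisms. For the first, the observability Gramian is differentiated, and its variation is eliminated through the adjoint of the inverse Lyapunov operator. For the second, both ALEs are transferred to the Lie algebra of Hamiltonian matrices, where the Jacobi identity is applied. The extended version [6] follows the same route.

We replace both mechanisms by a single substitution. The ALE for the observability Gramian of one observer and the ALE for the controllability Gramian of another are inserted into the same matrix expression. The trace of the resulting identity proves the first theorem, and its special case for coinciding observers proves the second. The proof is self-contained and uses only elementary matrix algebra and continuity.

The two uses of the identity have precedents. Its trace is a cost-difference formula of the kind familiar from parametric linear quadratic control [7] and policy gradient methods [8], [9]. Reading a derivative off an exact increment is Carathéodory's approach to differentiation [10]. For coinciding observers, the identity expresses the invariance of the cost under changes of coordinates, and a related symplectic invariance is exploited in [11, Lemma 4]. The simplification offered here comes from keeping the identity in matrix form, so that it serves both theorems. The theorems themselves are due to [5], apart from some relaxed hypotheses and a converse which are pointed out below.

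Sections II and III describe the oscillator and the CQF problem. Section IV gives the identity. Sections V and VI deduce the two theorems from it, and Section VII concludes.

## II. PLANT-OBSERVER OSCILLATOR

We use the model of [5]. The plant and the observer have column vectors $X$ and $\xi$ of self-adjoint dynamic variables, of even dimensions $n$ and $\nu$. The combined vector $\mathcal X=(X^{\mathrm T},\xi^{\mathrm T})^{\mathrm T}$ obeys the commutation relations $[\mathcal X,\mathcal X^{\mathrm T}]=2i\Theta$ and has the Hamiltonian $\frac12\mathcal X^{\mathrm T}R\mathcal X$, where

$$
\Theta=\begin{bmatrix}\Theta_1&0\\0&\Theta_2\end{bmatrix},
\qquad
R=\begin{bmatrix}K&L\\L^{\mathrm T}&M\end{bmatrix}.
\tag{1}
$$

Here $\Theta$ is real, antisymmetric and nonsingular, and $R$ is real and symmetric. All matrices of order $n+\nu$ are split into blocks $(\cdot)_{jk}$ as in (1). We write $\mathbb S_\nu$ for the space of real symmetric matrices of order $\nu$, and $\langle a,b\rangle:=\mathrm{Tr}(a^{\mathrm T}b)$.

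The Heisenberg dynamics are linear:

$$
\mathcal X(t)=e^{t\mathcal A}\mathcal X_0,\qquad \mathcal A:=2\Theta R .
\tag{2}
$$

The initial quantum state is fixed and has finite second moments

$$
\mathbf E(\mathcal X_0\mathcal X_0^{\mathrm T})=\Sigma+i\Theta\succcurlyeq0,
\tag{3}
$$

with $\Sigma$ real and symmetric. The plant energy matrix $K$ is also fixed. An *observer* is therefore a pair $(L,M)\in\mathbb R^{n\times\nu}\times\mathbb S_\nu$, consisting of a coupling matrix and an energy matrix. The further assumptions of [5], that $K\succcurlyeq0$ and that $\Sigma$ is block diagonal, will not be needed.

Given $\tau>0$, an observer is called *$\tau$-admissible* if the matrix

$$
\mathcal A_\tau:=\mathcal A-\frac1{2\tau}I
$$

is Hurwitz. This is the condition imposed in [5], since the logarithm of the spectral radius of $e^{\mathcal A}$ is the largest real part of an eigenvalue of $\mathcal A$. By continuity of eigenvalues, such observers form an open set.

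## III. DISCOUNTED COHERENT QUANTUM FILTERING PROBLEM

Fix $S_1\in\mathbb R^{p\times n}$, $S_2\in\mathbb R^{p\times\nu}$, a real symmetric matrix $\Pi\succ0$ of order $n$, and $\lambda>0$. The CQF problem is to minimize, over $\tau$-admissible observers, the cost

$$
\mathcal Z:=\frac1\tau\int_0^\infty e^{-t/\tau}\,\mathbf E\big(\mathcal X(t)^{\mathrm T}W\mathcal X(t)\big)\,dt,
\qquad
W:=\begin{bmatrix}S_1^{\mathrm T}S_1&-S_1^{\mathrm T}S_2\\-S_2^{\mathrm T}S_1&S_2^{\mathrm T}S_2+\lambda L^{\mathrm T}\Pi L\end{bmatrix}.
\tag{4}
$$

The quadratic form in (4) is the squared estimation error $S_1X-S_2\xi$ plus a weighted square of the back-action $L\xi$. The matrix $W$ is denoted by $\mathcal C^{\mathrm T}\mathcal C$ in [5]. An observer is *stationary* if the Fréchet derivative of $\mathcal Z$ in $(L,M)$ vanishes there.

A $\tau$-admissible observer has the symmetric controllability and observability Gramians

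$$
\mathcal P:=\frac1\tau\int_0^\infty e^{t\mathcal A_\tau}\Sigma e^{t\mathcal A_\tau^{\mathrm T}}dt,
\qquad
\mathcal Q:=\int_0^\infty e^{t\mathcal A_\tau^{\mathrm T}}We^{t\mathcal A_\tau}dt,
\tag{5}
$$

and the Hankelian $\mathcal E:=\mathcal Q\mathcal P$. Integrating the time derivatives of the integrands in (5) gives the ALEs

$$
-\frac1\tau\Sigma=\mathcal A_\tau\mathcal P+\mathcal P\mathcal A_\tau^{\mathrm T},
\qquad
W=-\mathcal A_\tau^{\mathrm T}\mathcal Q-\mathcal Q\mathcal A_\tau .
\tag{6}
$$

Since $\mathcal A_\tau$ is Hurwitz, the first of these is a nonsingular linear system for $\mathcal P$. Its coefficients are affine in $(L,M)$, so $\mathcal P$ depends continuously on the observer.

By (2) and (3), $\mathbf E(\mathcal X(t)\mathcal X(t)^{\mathrm T})=e^{t\mathcal A}(\Sigma+i\Theta)e^{t\mathcal A^{\mathrm T}}$. The imaginary part of this matrix is antisymmetric and does not contribute to (4). Hence

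$$
\mathcal Z=\langle W,\mathcal P\rangle .
\tag{7}
$$

## IV. AN IDENTITY FOR TWO OBSERVERS

In what follows, primes mark the quantities which belong to a second observer $(L',M')$.

**Lemma 1.** *Any two $\tau$-admissible observers satisfy*

$$
W\mathcal P'-\frac1\tau\mathcal Q\Sigma
=\mathcal Q\mathcal P'\mathcal A'^{\mathrm T}-\mathcal A^{\mathrm T}\mathcal Q\mathcal P'
+\mathcal Q(\mathcal A'-\mathcal A)\mathcal P' .
\tag{8}
$$

*Proof.* On the left-hand side, substitute $W=-\mathcal A_\tau^{\mathrm T}\mathcal Q-\mathcal Q\mathcal A_\tau$ and $-\frac1\tau\Sigma=\mathcal A'_\tau\mathcal P'+\mathcal P'\mathcal A_\tau'^{\mathrm T}$ from (6). The terms containing the shift $\frac1{2\tau}I$ cancel. ∎

## V. FIRST-ORDER CONDITIONS OF OPTIMALITY

The trace of (8) gives the first theorem of [5], for arbitrary even $n$ and $\nu$.

**Theorem 1.** *A $\tau$-admissible observer is stationary for the cost (4) if and only if*

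$$
\Theta_1\mathcal E_{12}-\mathcal E_{21}^{\mathrm T}\Theta_2=\frac\lambda2\Pi L\mathcal P_{22},
\qquad
\Theta_2\mathcal E_{22}-\mathcal E_{22}^{\mathrm T}\Theta_2=0 .
\tag{9}
$$

*Proof.* Take the trace of (8) and use $\mathcal A'-\mathcal A=2\Theta(R'-R)$:

$$
\langle W,\mathcal P'\rangle-\frac1\tau\langle\mathcal Q,\Sigma\rangle=-2\langle G,R'-R\rangle,
\qquad
G:=\Theta\mathcal Q\mathcal P'-\mathcal P'\mathcal Q\Theta=G^{\mathrm T}.
$$

For coinciding observers, this says that $\frac1\tau\langle\mathcal Q,\Sigma\rangle=\mathcal Z$. Since $\mathcal Z'=\langle W',\mathcal P'\rangle$, it follows that

$$
\begin{aligned}
\mathcal Z'-\mathcal Z
&=\langle W'-W,\mathcal P'\rangle-2\langle G,R'-R\rangle\\
&=\big\langle\lambda\Pi(L'+L)\mathcal P'_{22}-4G_{12},\,L'-L\big\rangle-2\big\langle G_{22},\,M'-M\big\rangle .
\end{aligned}
\tag{10}
$$

The second equality holds because $L'^{\mathrm T}\Pi L'-L^{\mathrm T}\Pi L$ is the symmetric part of $(L'+L)^{\mathrm T}\Pi(L'-L)$, and $\mathcal P'_{22}$ is symmetric.

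As $(L',M')\to(L,M)$, we have $\mathcal P'\to\mathcal P$ and $G\to\Theta\mathcal E-\mathcal E^{\mathrm T}\Theta$. The exact formula (10) therefore shows that $\mathcal Z$ is Fréchet differentiable, and that its partial derivatives are the limits of the coefficients:

$$
\partial_L\mathcal Z=2\lambda\Pi L\mathcal P_{22}-4(\Theta_1\mathcal E_{12}-\mathcal E_{21}^{\mathrm T}\Theta_2),
\qquad
\partial_M\mathcal Z=-2(\Theta_2\mathcal E_{22}-\mathcal E_{22}^{\mathrm T}\Theta_2)\in\mathbb S_\nu .
$$

They vanish exactly when (9) holds. ∎

## VI. OBSERVERS OF THE PLANT'S DIMENSION

The second theorem of [5] is stated in terms of the matrices

$$
P:=\mathcal P\Theta^{-1},\qquad
Q:=\Theta\mathcal Q,\qquad
D:=[Q,P],\qquad
N:=\frac1\tau[\Sigma\Theta^{-1},Q]+[\Theta W,P],
\tag{11}
$$

where $[a,b]:=ab-ba$. For $\nu=n$, an observer is called *nondegenerate* in [5] if $\mathcal P_{22}\succ0$ and $\det D_{12}\ne0$.

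The first of these conditions always holds. Indeed, if $v^{\mathrm T}\Sigma v=0$ for a real vector $v$, then $v^{\mathrm T}(\Sigma+i\Theta)v=0$. By (3), this forces $(\Sigma+i\Theta)v=0$, whence $\Theta v=0$ and $v=0$. Thus $\Sigma\succ0$, and $\mathcal P\succ0$ by (5). In particular, $P_{22}=\mathcal P_{22}\Theta_2^{-1}$ is nonsingular.

**Theorem 2.** *Let $\nu=n$. A $\tau$-admissible observer with $\det D_{12}\neq0$ is stationary for the cost (4) if and only if*

$$
L=\frac2\lambda\Pi^{-1}D_{12}P_{22}^{-1},
\tag{12}
$$

$$
M=\Theta_2^{-1}D_{12}^{-1}\Big(\Theta_1KD_{12}-D_{11}\Theta_1L-\frac12N_{12}\Big).
\tag{13}
$$

*Proof.* Note that $QP=\Theta\mathcal E\Theta^{-1}$ and $PQ=\mathcal E^{\mathrm T}$, so that $D\Theta=\Theta\mathcal E-\mathcal E^{\mathrm T}\Theta$. Hence the two conditions (9) are (12) and $D_{22}=0$, respectively.

For coinciding observers, (8) reads

$$
W\mathcal P-\frac1\tau\mathcal Q\Sigma=\mathcal E\mathcal A^{\mathrm T}-\mathcal A^{\mathrm T}\mathcal E .
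\tag{14}
$$

Multiply (14) by $\Theta$ on the left and by $\Theta^{-1}$ on the right, using $\Theta\mathcal A^{\mathrm T}\Theta^{-1}=-\mathcal A$. Separately, transpose (14). The results are

$$
\Theta WP-\frac1\tau Q\Sigma\Theta^{-1}=[\mathcal A,QP],
\qquad
P\Theta W-\frac1\tau\Sigma\Theta^{-1}Q=[\mathcal A,PQ].
$$

Their difference is $N=[\mathcal A,D]$, and the $(1,2)$ block of this equation is

$$
D_{12}\Theta_2M=\Theta_1KD_{12}-D_{11}\Theta_1L-\frac12N_{12}+\Theta_1LD_{22}.
\tag{15}
$$

Thus (13) is equivalent to $LD_{22}=0$. If (12) holds, then $L$ is nonsingular, and $LD_{22}=0$ is equivalent to $D_{22}=0$. Therefore (12) and (13) together are equivalent to (9), and Theorem 1 completes the proof. ∎

The "only if" part of Theorem 2 is [5, Theorem 2]. The derivation of (15) uses neither stationarity nor any assumption on the dimensions or on $D_{12}$. At a $\tau$-admissible stationary observer of any even dimension, its last term vanishes, which recovers the linear equation for $M$ in [5, Lemma 3].

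## VII. CONCLUSION

Both theorems of [5] follow from the identity (8), whose proof is one substitution. Its trace replaces the differentiation of a Gramian and the accompanying duality calculation by the exact increment (10). Its case of coinciding observers replaces the Lie-algebraic form of the ALEs and the Jacobi identity.

For $\tau$-admissible nondegenerate observers with $\nu=n$, the formulas (12) and (13) are equivalent to stationarity. They remain implicit, because the Gramians depend on $L$ and $M$. We have not addressed the existence or uniqueness of their solutions, or whether a given stationary observer is a minimizer.
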